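\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lVert #1\rVert_T}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\supp}{supp}
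\DeclareMathOperator{\dist}{dist}

\title{Anchoring, Rotations, and Uniform Smoothness:\\
A Halpern Schedule That Converges in Hilbert Space\\
and Fails in a Uniformly Convex, Uniformly Smooth Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the anchored iteration $x_{n+1}=\theta_nx_0+(1-\theta_n)Tx_n$ for nonexpansive maps with a fixed point. The conditions on $(\theta_n)$ found by Lions and by Wittmann in Hilbert space were later shown to suffice in every uniformly smooth Banach space. We prove that there is no general transfer principle of this kind. For every $h\colon\N\to[1,\infty)$ tending to infinity we construct a schedule $\theta_n=c_n/(n+2)$, with $1/h(n)\le c_n\le1$, that has two properties. In Hilbert space it converges strongly for every nonexpansive map with a fixed point. Yet for every $p\in(1,2)$ there is a linear nonexpansive map on a uniformly convex, $p$-uniformly smooth space, and an anchor, for which $\inf_n\norm{x_n-Tx_n}>0$. No linear example exists when $h$ is bounded. The proof yields a necessary condition for convergence in all such spaces: the angles near which the schedule resonates must form sets of extended uniqueness for trigonometric series. The case $p=2$ is not settled here.
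\end{abstract}

\section{Introduction}

Let $C$ be a closed convex subset of a Banach space, and let $T\colon C\to C$ be \emph{nonexpansive}, $\norm{Tx-Ty}\le\norm{x-y}$, with $\Fix(T)\neq\emptyset$. An anchor $x_0\in C$ and a \emph{schedule} $(\theta_n)\subset[0,1]$ define Halpern's iteration \cite{Halpern}
\begin{equation}\label{eq:it}
x_{n+1}=\theta_nx_0+(1-\theta_n)Tx_n .
\end{equation}
We call the schedule \emph{acceptable} for a class of spaces if $(x_n)$ converges in norm to a fixed point for all such $C,T,x_0$ in every space of the class. The search for acceptable schedules goes back to Halpern and, in Banach spaces, to Reich \cite{Reich83}.

The theory has developed by transfer from Hilbert spaces to uniformly smooth spaces. Halpern's power schedules were transferred by Reich \cite{Reich80}, Wittmann's condition \cite{Wittmann} by Shioji and Takahashi \cite{ST}, and Lions' condition \cite{Lions} by Xu \cite{Xu}. All these schedules vary slowly. Shehu \cite{Shehu} recently studied schedules $\theta_n=c_n/(n+2)$ with an arbitrary, possibly oscillating, \emph{density} $c_n\in(0,1]$, and used their response to plane rotations as a diagnostic. We ask how far that diagnostic reaches.

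\subsection{Three questions and their answers}

\paragraph{Q1. Is a schedule that works in Hilbert space acceptable for uniformly smooth spaces?}
Not always. Given any $h\colon\N\to[1,\infty)$ tending to infinity, Theorem~\ref{thm:main} gives one schedule with $1/h(n)\le c_n\le1$ and the following behavior.
\begin{itemize}[leftmargin=1.5em]
\item (Hilbert side) It is acceptable for Hilbert spaces. In particular it solves every rotation.
\item (Banach side) For each $p\in(1,2)$ there are a uniformly convex, $p$-uniformly smooth space, a linear nonexpansive $T$ on it, an anchor and an $\eps>0$ such that $\norm{x_n-Tx_n}\ge\eps$ for \emph{every} $n$.
\end{itemize}
So the hitting time of accuracy $\eps$ is infinite, on an instance where the classical density $c_n=1$ has residual at most $2\norm{x_0}/(n+1)$.

\paragraph{Q2. What does a test on rotations miss?}
A schedule can solve each fixed rotation and still respond strongly, at later and later times, to angles that move. Limit sets of such angles are its \emph{resonance sets}. If a schedule with $\theta_n\to0$ is acceptable for the spaces in Q1, then none of its resonance sets carries a probability measure with Fourier coefficients tending to zero (Theorem~\ref{thm:unique}). In Hilbert space there is no such restriction.

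\paragraph{Q3. How irregular must a separating schedule be?}
The lower bound $1/h(n)$ may decay arbitrarily slowly. For linear examples some decay is needed: if $\inf_nc_n>0$ and all rotations are solved, then so is every linear nonexpansive map on a reflexive space (Proposition~\ref{prop:sharp}).

\subsection{Techniques}

The density is a finite Riesz product on each of a sequence of time blocks. Its frequencies approach a thin set constructed by Rudin \cite{Rudin} while avoiding the sumsets of that set, so no fixed angle resonates infinitely often.

The operator feeds a shift into a sequence of damped rotations, each active on its own range of time scales. The triangular form and the separation of scales are in the tradition of Foguel \cite{Foguel}. The shift acts on an interpolation space between $\ell_1$ and a Hilbert space, of the kind considered by Pisier \cite{Pisier79}.

This operator is only power bounded. The norm $\sup_n\norm{T^nx}$ makes it nonexpansive but may lose both smoothness and convexity. We recover them by adapting the renormings of Pisier \cite{Pisier75} and Lancien \cite{Lancien}. The main estimate (Lemma~\ref{lem:play}) controls random sums in which arbitrary powers of $T$ are applied after the signs have been seen.

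\subsection{Related work}

\textbf{Conditions on the schedule.} The conditions $\theta_n\to0$ and $\sum\theta_n=\infty$ are Halpern's. They suffice for averaged maps \cite{Suzuki07}, but not in general \cite{Suzuki09}. The classical additional conditions are collected in \cite{HXDM}, and minimax-optimal schedules in normed spaces are studied in \cite{BCL26}. We know of no earlier schedule that separates Hilbert spaces from uniformly smooth spaces.

\textbf{Weighted ergodic theorems.} For linear $T$, the iterates \eqref{eq:it} are weighted ergodic averages. M\"uller and Tomilov \cite{MT} constructed a power-bounded operator on Hilbert space that violates the Blum--Hanson theorem, and Eisner and M\"uller \cite{EM} study subsequential averages of power-bounded operators. The example of \cite{MT} is the closest precedent. Here the weights must in addition work for all Hilbert-space maps, and the operator must be nonexpansive in a uniformly convex, uniformly smooth norm. The auxiliary Hilbert-space argument of Section~\ref{sec:hilbert} borrows from nonlinear ergodic theory \cite{Baillon,BB}.

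\paragraph{Notation.} We identify $\T=\R/2\pi\Z$ with the unit circle through $z=e^{i\varphi}$, and write $\norm{f}_\nu$ for the norm of $L^2(\nu)$. A measure $\mu$ on $\T$ is \emph{Rajchman} if $\hat\mu(k)\to0$ as $|k|\to\infty$. Complex spaces are also regarded as real spaces. Inside estimates, $C$ is a constant that may change from line to line.

\paragraph{Outline.} Section~\ref{sec:setting}: conventions and quoted results. Section~\ref{sec:hilbert}: the Hilbert side. Sections~\ref{sec:schedule}--\ref{sec:renorm}: the schedule, the operator and the norm. Section~\ref{sec:main}: the answers to Q1--Q3. Section~\ref{sec:disc}: discussion.

\section{Setting, conventions, and quoted results}\label{sec:setting}

\subsection{The rotation response}

For linear $T$ we have $x_n=P_n(T)x_0$, where
\[
P_0=1,\qquad P_{n+1}(z)=\theta_n+(1-\theta_n)zP_n(z).
\]
With $\pi_{k,n}=\prod_{k\le i<n}(1-\theta_i)$, this polynomial is $P_n(z)=\pi_{0,n}z^n+\sum_{k<n}\theta_k\pi_{k+1,n}z^{n-1-k}$. Its coefficients are nonnegative and sum to $1$. For $\tau,\rho\in(0,1)$,
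\begin{equation}\label{eq:inside}
P_n(\tau)\le\tau^n+\sum_{k<n}\theta_k\tau^{n-1-k},
\end{equation}
and the residual polynomial $Q_n=(1-z)P_n$ satisfies
\begin{equation}\label{eq:resid}
|Q_n(\rho z)-Q_n(\tau z)|\ge|1-z|\,|P_n(z)|-2(1-\rho^{n+1})-2P_n(\tau)\qquad(|z|=1).
\end{equation}

For a finite interval $J$ of integers put $\Theta(J)=\sum_{k\in J}\theta_k$ and $F_J(\varphi)=\sum_{k\in J}\theta_ke^{-ik\varphi}$. We call $J$ a \emph{window} if $\Theta(J)\le1$.

\begin{definition}[Nonresonance]
A schedule is \emph{nonresonant} if $\theta_n\to0$, $\sum\theta_n=\infty$, and for every $\varphi\in\T\setminus\{0\}$,
\[
\sup\{|F_J(\varphi)|:\ J\subset[n,\infty)\text{ is a window}\}\longrightarrow0\qquad(n\to\infty).
\]
\end{definition}

\subsection{Quoted results}

A norm is \emph{$p$-uniformly smooth}, $1<p\le2$, if $\norm{x+d}+\norm{x-d}\le2+C\norm d^p$ whenever $\norm x=1$. Equivalently \cite{BallCL}, for some $L\ge1$ and all $x,d$,
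\begin{equation}\label{eq:psmooth}
\tfrac12\bigl(\norm{x+d/L}^p+\norm{x-d/L}^p\bigr)\le\norm x^p+\norm d^p .
\end{equation}
We use the following results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item (Rudin \cite{Rudin}.) There is a compact subset of $\R$, linearly independent over $\mathbb Q$, that carries a probability measure whose Fourier transform vanishes at infinity.
\item (Complex interpolation \cite{BL}.) Let $Y_t=[Y_0,Y_1]_t$, $0<t<1$. An operator of norm at most $1$ at both endpoints has norm at most $1$ at $t$. On a finite measure space, $[L_{p_0}(Y_0),L_{p_1}(Y_1)]_t=L_p(Y_t)$ isometrically, where $1/p=(1-t)/p_0+t/p_1$. For $f\in Y_t$ and $\lambda>0$ one can write $f=f_0+f_1$ with $\norm{f_0}_{Y_0}+\lambda\norm{f_1}_{Y_1}\le C\lambda^t\norm f_{Y_t}$. If one endpoint is uniformly convex, so is $Y_t$ \cite{CR}.
\item (Bonami \cite{Bonami}.) For real $a,b$, a fair sign $\xi$ and $q\ge2$, we have $(\E|a+\xi b|^q)^{2/q}\le a^2+(q-1)b^2$.
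\item (Jacobs--de Leeuw--Glicksberg, see \cite{Krengel}; Jones--Lin \cite{JL}.) Let $T$ be power bounded on a complex reflexive space. Every vector is the sum of a vector in the closed span of the eigenvectors with unimodular eigenvalues and a vector $x$ with $\sup_{\norm\ell\le1}\frac1n\sum_{k<n}|\ell(T^kx)|\to0$.
\end{enumerate}

\section{The Hilbert side: nonresonance suffices}\label{sec:hilbert}

Our schedule will oscillate too much for the classical theorems, so we need the following.

\begin{proposition}\label{prop:hilbert}
Every nonresonant schedule is acceptable for Hilbert spaces.
\end{proposition}

\begin{proof}
Let $x^*$ be the projection of $x_0$ onto $\Fix(T)$. The iterates are bounded, and $\norm{x_{k+1}-Tx_k}\le C\theta_k$. Let $\eta_n\ge0$ be the supremum of $\sum_{k\in J}\theta_k\inner{x_0-x^*,x_{k+1}-x^*}$ over windows $J\subset[n,\infty)$, including the empty one. We first prove that $\eta_n\to0$.

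Suppose instead that the sum is at least $c>0$ on windows $J_j$ with $\min J_j\to\infty$. Then $\Theta(J_j)$ is bounded below. For a sequence $(g_k)$, write $\Lambda_jg_k=\Theta(J_j)^{-1}\sum_{k\in J_j}\theta_kg_k$. Take $x^*$ as the origin. Pass to a subsequence along which, for all $l,l'\ge0$, the vectors $\Lambda_jx_{k+l}$ converge weakly to some $v_l$ and the numbers $\Lambda_j\inner{x_{k+l},x_{k+l'}}$ converge. It suffices to show $v_1\in\Fix(T)$, since then $\inner{x_0-x^*,v_1-x^*}\le0$, a contradiction.

\emph{Step 1: a spectral measure.} Let $g_k$ be $\norm{x_{k+l}-x_{k+l'}}^2$, or $\norm{x_{k+l}-e}^2$ with $e\in\Fix(T)$. Then $g_{k+1}\le g_k+C(\theta_{k+l}+\theta_{k+l'})$, so the total variation of $g$ on $J_j$ is bounded in $j$. Since $\theta_k\to0$,
\begin{equation}\label{eq:slow}
\Lambda_j(g_{k+1}-g_k)\to0 .
\end{equation}
By polarization, the positive semidefinite kernel $\lim_j\Lambda_j\inner{x_{k+l},x_{k+l'}}$ depends only on $l-l'$. Herglotz's theorem writes it as $\int z^{l-l'}d\chi$ for a finite positive measure $\chi$. Convexity and weak lower semicontinuity give $\norm{\sum\gamma_lv_l}\le\norm{\sum\gamma_lz^l}_\chi$ for finitely supported real $(\gamma_l)$. The Ces\`aro means of $z^l$ converge in $L^2(\chi)$ to the indicator of $\{1\}$. Hence those of $v_l$ converge in norm to some $v$ in the domain of $T$, and
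\begin{equation}\label{eq:spectral}
\Bigl\|\sum\gamma_l(v_l-v)\Bigr\|^2\le\int_{z\ne1}\Bigl|\sum\gamma_lz^l\Bigr|^2d\chi .
\end{equation}

\emph{Step 2: $v$ is fixed.} For $y$ in the domain, apply $\Lambda_j$ to $\norm{Ty-x_{k+l+1}}^2\le\norm{y-x_{k+l}}^2+o(1)$. Expanding around $e\in\Fix(T)$ and using \eqref{eq:slow}, we get
\begin{equation}\label{eq:transport}
\norm{Ty-e}^2-2\inner{Ty-e,v_{l+1}-e}\le\norm{y-e}^2-2\inner{y-e,v_l-e}.
\end{equation}
Averaging over $l$ gives $\norm{Ty-v}\le\norm{y-v}$. Thus $Tv=v$, and we move the origin to $v$.

\emph{Step 3: $v_1=v$.} For $C$ large, $G_k=\norm{x_k}^2-C\sum_{i<k}\theta_i$ is nonincreasing, and \eqref{eq:transport} with $e=0$, $y=x_k$ gives $2\inner{x_k,v_l}\le2\inner{x_{k+1},v_{l+1}}+G_k-G_{k+1}$. By iteration,
\[
2\inner{x_{k+1},v_1}\le2\inner{x_{n+1},v_{n+1-k}}+G_{k+1}-G_{n+1}\qquad(k\le n).
\]
Given $\delta\in(0,1)$, cut $J_j$ into at most $C/\delta$ intervals $J$ on each of which $G_{k+1}$ varies by at most $\delta$. On each of them take $n=\max J$. By \eqref{eq:spectral},
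\[
\sum_{k\in J}\theta_k\inner{x_{n+1},v_{n+1-k}}\le C\Bigl(\int_{z\neq1}|F_J|^2d\chi\Bigr)^{1/2}.
\]
The right side tends to zero uniformly in $J$, by nonresonance and dominated convergence. Hence $2\norm{v_1}^2\le\delta$ for every $\delta$, so $v_1=v\in\Fix(T)$. This proves $\eta_n\to0$.

\emph{Step 4: convergence.} The numbers $e_k=\norm{x_k-x^*}^2$ satisfy
$e_{k+1}\le(1-\theta_k)e_k+2\theta_k\inner{x_0-x^*,x_{k+1}-x^*}$.
On a window $[a,b)$ this gives $e_l\le e_k+2\eta_a$ for $a\le k\le l\le b$, and then
\[
e_b\le e_a-\Theta([a,b))\,(e_b-2\eta_a)+2\eta_a .
\]
Partition a tail of $\N$ into windows with $\Theta\ge\frac12$. On each of them $e_b\le\frac23e_a+4\eta_a$, and therefore $e_k\to0$.
\end{proof}

\section{The schedule: nonresonant, with a response that never decays}\label{sec:schedule}

\begin{definition}[Ladder]\label{def:ladder}
Let $\mu$ be a Rajchman probability measure. A \emph{ladder} over $\mu$ consists of probability measures $\nu_j$ on $\T$, radii $0<\tau_1<\rho_1<\tau_2<\rho_2<\dots<1$ and integers $0=N_0<N_1<\cdots$ such that, for all $j\ge1$,
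\begin{equation}\label{eq:ladder}
\sup_{k\in\Z}\bigl|\tau_j^{|k|}\hat\nu_j(k)-\hat\mu(k)\bigr|\le4^{-j},\qquad
\tau_j^{N_{j-1}}\ge1-2^{-j},\qquad\rho_j^{N_j}\le2^{-j}.
\end{equation}
\end{definition}

\begin{remark}[Order of choices]\label{rem:order}
Since $\mu$ is Rajchman, $\sup_k(1-\tau^{|k|})|\hat\mu(k)|\to0$ as $\tau\uparrow1$. For fixed $\tau$, the quantity $\sup_k\tau^{|k|}|\hat\nu(k)-\hat\mu(k)|$ tends to zero as $\nu\to\mu$ weakly. So the first condition in \eqref{eq:ladder} holds if we choose $\tau_j$ close enough to $1$, and then any $\nu_j$ in a small enough weak neighborhood of $\mu$.
\end{remark}

\begin{proposition}[The schedule]\label{prop:schedule}
Let $h\colon\N\to[1,\infty)$ tend to infinity. There are a nonresonant schedule $\theta_n=c_n/(n+2)$ with $1/h(n)\le c_n\le1$, a Rajchman probability measure $\mu$, data $(\nu_j,\tau_j,\rho_j,N_j)_{j\ge1}$ and times $b_1<b_2<\cdots$ such that:
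\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item the data with odd indices form a ladder over $\mu$, and so do the data with even indices;
\item for all large $j$ and all $n\in[b_j,b_{j+1}]$,
\[
|P_n|\ge e^{-9}\ \text{on }\supp\nu_j,\qquad P_n(\tau_j)\le1/j,\qquad\rho_j^{n+1}\ge1-1/j .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K$ and $\mu$ be the images in $\T$ of the set and the measure in (F1). Let $K_m$ be the compact set of sums of at most $m$ elements of $K\cup(-K)$, including $0$. An independent set generates a proper subgroup of $\R$, and a proper subgroup has empty interior. Hence every $K_m$ is nowhere dense.

\emph{Step 1: construction.} Put $N_{-1}=N_0=b_0=0$, $\rho_{-1}=\rho_0=\frac12$, $\delta_0=1$ and $\nu_0=0$. Stage $j\ge1$ has four parts.

(a) Using Remark~\ref{rem:order}, choose $\tau_j\in(\rho_{j-2},1)$ with $\tau_j^{N_{j-2}}\ge1-2^{-j}$, and a finitely supported $\nu_j$ satisfying the first condition in \eqref{eq:ladder}. We require its atoms $\alpha=(\alpha_1,\dots,\alpha_M)$ to lie within $1/j$ of $K$ and to satisfy
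\begin{equation}\label{eq:generic}
\dist\bigl(\omega\cdot\alpha,\ K_j\cup\supp\nu_{j-1}\bigr)>2\delta_j\qquad\text{for all }0\ne\omega\in\{-2,\dots,2\}^M,
\end{equation}
for some $0<\delta_j\le\min\{\delta_{j-1},1/j\}$. To arrange this, start with atoms in $K$ and perturb them. Each map $\alpha\mapsto\omega\cdot\alpha$ is continuous and open, so the tuples for which one of these distances vanishes form a nowhere dense set.

(b) With $\kappa=(2/3)^M$ and $|\omega|=\sum|\omega_i|$, define
\begin{equation}\label{eq:riesz}
R_j(n)=\prod_{i=1}^M\frac{2+\cos n\alpha_i}{3}
=\kappa\sum_{\omega\in\{-1,0,1\}^M}4^{-|\omega|}e^{in\,\omega\cdot\alpha}\ \in[3^{-M},1].
\end{equation}

(c) Choose an integer $a_j>b_{j-1}$ with $\pi/(a_j\delta_j)\le1/j$. Take it so large that, for all $n\ge a_j$, we have $h(n)\ge3^M$, and $P_n(\tau_j)\le1/j$ for every schedule with density at most $1$; see \eqref{eq:inside}. Let $b_j$ be the least integer with $\sum_{a_j\le k<b_j}R_j(k)/(k+2)\ge3$.

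(d) If $j\ge2$, choose $\rho_{j-1}\in(\tau_{j-1},1)$ with $\rho_{j-1}^{b_j+1}\ge1-1/j$, and then $N_{j-1}>N_{j-2}$ with $\rho_{j-1}^{N_{j-1}}\le2^{-j}$.

Set $c_n=R_j(n)$ on the \emph{block} $[a_j,a_{j+1})$, and $c_n=1$ for $n<a_1$. By construction the bounds on $c_n$ hold, $\sum\theta_n=\infty$, and (i) and the last two inequalities of (ii) hold.

\emph{Step 2: sums inside a block.} Let $J$ be an interval in block $j$. Abel summation gives $|\sum_{k\in J}e^{ik\psi}/(k+2)|\le\pi/(a_j\delta_j)\le1/j$ whenever $\dist(\psi,0)\ge\delta_j$. The coefficients in \eqref{eq:riesz} sum to $1$, and by \eqref{eq:generic} its frequencies are more than $2\delta_j$ apart. In particular $|\Theta(J)-\kappa\sum_{k\in J}1/(k+2)|\le1/j$, and
\begin{align}
|F_J(\varphi)|&\le1/j&&\text{if $\dist(\varphi,\omega\cdot\alpha)\ge\delta_j$ for every frequency},\label{eq:off}\\
|F_J(\varphi)|&\le4^{-|\omega|}\Theta(J)+2/j&&\text{if $\dist(\varphi,\omega\cdot\alpha)<\delta_j$},\label{eq:near}\\
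|F_J(\varphi)-\tfrac14\Theta(J)|&\le2/j&&\text{if }\varphi\in\supp\nu_j.\label{eq:on}
\end{align}

\emph{Step 3: nonresonance.} A window meets at most two blocks. Suppose nonresonance fails at $\varphi\ne0$. By \eqref{eq:off} and \eqref{eq:near} there is an $m$ such that, for infinitely many $j$, the angle $\varphi$ is within $\delta_j$ of a frequency $\omega\cdot\alpha$ of $R_j$ with $|\omega|\le m$. Then $\dist(\varphi,K_m)\le(m+1)/j$ for these $j$, so $\varphi\in K_m$. For large $j$ we have $\omega\ne0$ and $K_m\subset K_j$. This contradicts \eqref{eq:generic}.

\emph{Step 4: the response on $\supp\nu_j$.} Fix $\varphi\in\supp\nu_j$ and put $\zeta_n=e^{-i(n-1)\varphi}P_n(e^{i\varphi})$. Then $\zeta_{n+1}=(1-\theta_n)\zeta_n+\theta_ne^{-in\varphi}$. Since $\pi_{k+1,n}\in[0,1]$ is nondecreasing in $k$, Abel summation gives, for any constant $\zeta$ and any $a\le n$,
\[
\bigl|\zeta_n-\zeta-\pi_{a,n}(\zeta_a-\zeta)\bigr|\le\max_{J\subset[a,n)}|F_J(\varphi)-\zeta\,\Theta(J)| .
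\]
For $b_j\le n\le a_{j+1}$, take $a=a_j$ and $\zeta=\frac14$. By \eqref{eq:on}, $|\zeta_n|\ge\frac14-\frac54e^{-3}-\frac2j\ge\frac16$ for large $j$.

For $a_{j+1}\le n\le b_{j+1}$, take $a=a_{j+1}$ and $\zeta=0$. Here $\Theta([a,n))\le\frac72$, so $\pi_{a,n}\ge e^{-7}$. By \eqref{eq:generic} at stages $j$ and $j+1$, the bound \eqref{eq:off} applies to $\varphi$ in block $j+1$. Hence $|\zeta_n|\ge e^{-7}/6-1/j\ge e^{-9}$ for large $j$.
\end{proof}

\section{The operator attached to a ladder}\label{sec:operator}

In this section and the next we fix a ladder over $\mu$ and an exponent $s\in(1,2)$, with conjugate exponent $s'$.

\subsection{The base space}

Let $\lambda_j$ be the convolution of $\nu_j$ with the Poisson kernel of radius $\tau_j$, so that $\hat\lambda_j(k)=\tau_j^{|k|}\hat\nu_j(k)$. The finite measure $\bar\mu=\mu+\sum_jj^{-2}\lambda_j$ is Rajchman and has full support. Regard $\ell_1(\Z)$ as the space of absolutely convergent Fourier series, which embeds in $L^2(\bar\mu)$. Put
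\[
\widetilde E=[\ell_1(\Z),L^2(\bar\mu)]_\vartheta,\qquad\vartheta=2/s' .
\]
Multiplication by $z$ is an invertible isometry at both endpoints, hence on $\widetilde E$. Let $E$ be the closed span of $1,z,z^2,\dots$ in $\widetilde E$, and let $A\colon E\to E$ be the isometry $Af=zf$. Interpolating by (F2) between the triangle inequality and the parallelogram law gives, for $f,g\in E$,
\begin{align}
\tfrac12\bigl(\norm{f+g}^s+\norm{f-g}^s\bigr)&\le\norm f^s+\norm g^s,\label{eq:C1}\\
\norm{\tfrac12(f+g)}^{s'}+\norm{\tfrac12(f-g)}^{s'}&\le\tfrac12\bigl(\norm f^{s'}+\norm g^{s'}\bigr).\label{eq:C2}
\end{align}

\begin{lemma}[Uniform domination]\label{lem:dom}
There is $C_0$ such that $\norm{f(\tau_j\,\cdot)}_{\nu_j}\le C_0\norm f_E$ for every polynomial $f$ and every $j$.
\end{lemma}

\begin{proof}
By the Poisson formula and Jensen's inequality, $\norm{f(\tau_j\,\cdot)}_{\nu_j}\le\norm f_{\lambda_j}$. For $g\in\ell_1(\Z)$, expanding $|g|^2$ and using \eqref{eq:ladder} gives $\norm g_{\lambda_j}^2\le\norm g_\mu^2+4^{-j}\norm g_{\ell_1}^2$. Therefore
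\begin{equation}\label{eq:two}
\norm g_{\lambda_j}\le\min\bigl\{j\norm g_{\bar\mu},\ \norm g_{\bar\mu}+2^{-j}\norm g_{\ell_1}\bigr\}.
\end{equation}
Let $\norm f_E\le1$. Apply the decomposition in (F2) with $\lambda=2^n$, $n\ge0$, and take successive differences. This gives $f=\sum_{n\ge0}g_n$ in $L^2(\bar\mu)$, with $\norm{g_n}_{\ell_1}\le C2^{n\vartheta}$ and $\norm{g_n}_{\bar\mu}\le C2^{-n(1-\vartheta)}$. Use the first bound in \eqref{eq:two} if $j<n$ and the second if $j\ge n$. In both cases $\norm{g_n}_{\lambda_j}\le C(n+2)2^{-n(1-\vartheta)}$, which is summable and independent of $j$.
\end{proof}

\subsection{The triangular operator}

By Lemma~\ref{lem:dom}, $W_jf=C_0^{-1}f(\tau_j\,\cdot)$ extends to a map $W_j\colon E\to L^2(\nu_j)$ of norm at most $1$, with $W_jAf=\tau_jzW_jf$. Let $\cH$ be the Hilbert sum of the spaces $L^2(\nu_j)$, and let $X=E\oplus\cH$ with $\norm{(f,y)}^2=\norm f^2+\norm y^2$. For $m\ge0$ put
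\[
\psi_j(m)=\rho_j^m-\tau_j^m,\qquad Uy=(\rho_jzy_j)_j,\qquad B_mf=\bigl(\psi_j(m)z^mW_jf\bigr)_j .
\]
The radii interlace, so
\begin{equation}\label{eq:tele}
\psi_j(m)\ge0,\qquad\sum_j\psi_j(m)\le1,\qquad\norm{B_m}\le1 .
\end{equation}
Define $T(f,y)=(Af,Uy+B_1f)$ and $u=(1,0)$.

\begin{lemma}[Powers of $T$]\label{lem:powers}
We have $T^m(f,y)=(A^mf,U^my+B_mf)$ and $\norm{T^m}\le2$. Moreover $T^mx\to0$ weakly for every $x$, and for every polynomial $Q$,
\begin{equation}\label{eq:QT}
Q(T)u=\Bigl(Q,\ \bigl(C_0^{-1}[Q(\rho_j\,\cdot)-Q(\tau_j\,\cdot)]\bigr)_j\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The formula for $T^m$ follows by induction from $\rho_j\psi_j(m)+\psi_j(1)\tau_j^m=\psi_j(m+1)$. It gives the norm bound and \eqref{eq:QT}. The first coordinate of $T^mx$ tends to zero weakly in $L^2(\bar\mu)$, because $\bar\mu$ is Rajchman. Its coordinate in each $L^2(\nu_j)$ tends to zero in norm. So $0$ is the only possible weak cluster point, and $X$ is reflexive by \eqref{eq:C2}.
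\end{proof}

The norm $\tn x=\sup_{m\ge0}\norm{T^mx}$ satisfies $\norm x\le\tn x\le2\norm x$ and makes $T$ nonexpansive.

\section{Renorming while keeping the operator nonexpansive}\label{sec:renorm}

\subsection{Random sums with adaptively chosen powers}

A \emph{play} of length $N$ consists of the following data on a finite filtered probability space: fair signs $\xi_1,\dots,\xi_N$, vectors $d_1,\dots,d_N\in X$, and integer times $0\le t_1\le\dots\le t_{N+1}$. The sign $\xi_k$ is $\cF_k$-measurable and independent of $\cF_{k-1}$, while $d_k$ and $t_k$ are $\cF_{k-1}$-measurable. The \emph{outcome} is
\[
M=\sum_{k=1}^N\xi_kT^{t_{N+1}-t_k}d_k .
\]

\begin{lemma}[Square-root-type cancellation]\label{lem:play}
For every $\beta>1/s$ there is $C_\beta$ such that every play of length $N$ with all $\norm{d_k}\le1$ satisfies $\E\tn M\le C_\beta N^\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} Inequality \eqref{eq:C1} holds in $E$ and in $\cH$. In either space, apply (F3) with $a\pm b=\norm{x\pm d}$. Since $a^s\le\norm x^s+\norm d^s$ and $|b|\le\norm d$, we get
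\[
\bigl(\E\norm{x+\xi d}^q\bigr)^{s/q}\le\norm x^s+q\norm d^s\qquad(q\ge2).
\]
Consider a sum of $n$ signed predictable increments of norm at most $1$, with predictable linear contractions applied between the steps. By induction and Minkowski's inequality in $L_{q/s}$, its $L_q$ norm is at most $(qn)^{1/s}$.

Write $d_k=(f_k,e_k)$ and $m_k=t_{N+1}-t_k$. The moment bound applies to $\sum\xi_kA^{m_k}f_k$ and to $\sum\xi_kU^{m_k}e_k$. It remains to estimate $y=\sum\xi_kB_{m_k}f_k$.

\emph{Step 2: a small family of sums.} For a nonempty interval $I\subset\{1,\dots,N\}$ put
\[
S(I)=\sum_{k\in I}\xi_kA^{t_{\max I}-t_k}f_k\in E,\qquad S_j(I)=\sum_{k\in I}\xi_kz^{-t_k}W_jf_k\in L^2(\nu_j)\subset\cH .
\]
For $i<\min I$, let $j(i,I)$ be the least $j\ge1$ with $t_{\min I}-t_i\le N_j$. This random index is known before any sign in $I$ is drawn. Let $Z$ be the maximum of $1$ and of all the ratios
\[
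\frac{\norm{S(I)}}{|I|^{1/s}},\qquad\frac{\norm{S_j(I)}}{|I|^{1/s}}\quad(j\le N),\qquad\frac{\norm{S_{j(i,I)}(I)}}{|I|^{1/s}}\quad(i<\min I).
\]
There are at most $3N^3$ ratios, and Step 1 applies to each. So $\E Z\le C_qN^{3/q}$ for every $q\ge2$.

\emph{Step 3: this family controls every scale.} We claim that
\begin{equation}\label{eq:allj}
\norm{S_j(I)}\le3Z|I|^{1/s}\qquad\text{if $j\le N$, or if }t_{\max I}-t_{\min I}\le N_j .
\end{equation}
Assume $j>N$ and put $i=\min I$. Split $I$ into $I'=\{k\in I:t_k-t_i\le N_{j-1}\}$ and the remaining interval $I''$. If $I''\ne\emptyset$, then $j(i,I'')=j$, so $\norm{S_j(I'')}\le Z|I|^{1/s}$. With $l=\max I'$ we have
\[
z^{-t_l}W_jS(I')=\sum_{k\in I'}\xi_k\tau_j^{t_l-t_k}z^{-t_k}W_jf_k .
\]
By \eqref{eq:ladder}, this differs from $S_j(I')$ by at most $N2^{-j}\le1$. Hence $\norm{S_j(I')}\le Z|I|^{1/s}+1$, and \eqref{eq:allj} follows.

\emph{Step 4: summation over scales.} The function $\psi_j$ is unimodal and $m_k$ is monotone in $k$. So $I_j(v)=\{k:\psi_j(m_k)>v\}$ is an interval, and with $S_j(\emptyset)=0$,
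\[
y_j=z^{t_{N+1}}\int_0^1S_j(I_j(v))\,dv .
\]
If $v>2^{-j}$, then $m_k<N_j$ on $I_j(v)$ by \eqref{eq:ladder}, so \eqref{eq:allj} applies. Jensen's inequality now gives
\[
\norm{y_j}\le3Z\Bigl(\sum_k\psi_j(m_k)\Bigr)^{1/s}+N2^{-j}\mathbf 1_{\{j>N\}} .
\]
The $\ell_2$ norm is at most the $\ell_s$ norm, so \eqref{eq:tele} yields $\norm y\le3ZN^{1/s}+1$. Finally choose $q$ with $3/q\le\beta-1/s$.
\end{proof}

\subsection{Uniform smoothness}

\begin{lemma}[Smooth renorming]\label{lem:smooth}
For $1<r<s$, the space $X$ has an equivalent complex norm that is $r$-uniformly smooth and makes $T$ nonexpansive.
\end{lemma}

\begin{proof}
\emph{Step 1: increments of arbitrary size.} We show that, for some $R\ge1$ and all plays,
\begin{equation}\label{eq:cost}
\E\tn M\le R+\E\sum_k\tn{d_k}^r .
\end{equation}
Fix $\beta\in(1/s,1/r)$. An increment with $\tn{d_k}>1$ contributes at most $\tn{d_k}^r$. For $i\ge0$, consider the increments with $2^{-i-1}<\tn{d_k}\le2^{-i}$, and let $n_i$ be their random number. Divide them into consecutive groups of $L_i$, padding the last group with zero increments. They are selected predictably, so each group, conditionally on the past at its start, is a play of length $L_i$. There are at most $n_i/L_i+1$ nonempty groups. By Lemma~\ref{lem:play}, their total contribution to $\E\tn M$ is at most
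\[
C_\beta2^{-i}L_i^\beta\,(\E n_i/L_i+1).
\]
Let $L_i$ be the least positive integer with $C_\beta2^{-i}L_i^{\beta-1}\le2^{-(i+1)r}$. The term containing $\E n_i$ is then bounded by the corresponding part of the sum in \eqref{eq:cost}. Also $L_i=O(2^{i(r-1)/(1-\beta)})$, so $\sum_i2^{-i}L_i^\beta<\infty$ because $\beta r<1$. This proves \eqref{eq:cost}.

\emph{Step 2: the value function.} Define
\[
V(x)=\sup_{\text{plays}}\ \E\Bigl[\tn{T^{t_{N+1}}x+M}-\sum_k\tn{d_k}^r\Bigr].
\]
Then $\tn x\le V(x)\le\tn x+R$. The function $V$ is convex, $1$-Lipschitz for $\tn\cdot$, and invariant under unimodular scalars. Adding $1$ to all times of a play shows that $V(Tx)\le V(x)$. We may also play $d$ at time $0$ and continue with nearly optimal plays for $x\pm d$. This shows that
\begin{equation}\label{eq:Vs}
\tfrac12\bigl(V(x+d)+V(x-d)\bigr)\le V(x)+\tn d^r .
\end{equation}

\emph{Step 3: the norm.} The gauge $|\cdot|$ of $\{V\le2R\}$ is an equivalent complex norm with $|Tx|\le|x|$. Let $|x|=1$, so that $V(x)=2R$, and let $\ell$ be a real subgradient of $V$ at $x$. Then $|\ell(d)|\le\tn d$ and $\ell(x)\ge V(x)-V(0)\ge R$.

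If $\ell(d)=0$, then $V(x-d)\ge2R$, so \eqref{eq:Vs} gives $V(x+d)\le2R+2\tn d^r$. Convexity and $V(0)\le R$ then give $|x+d|\le1+2\tn d^r/R$. A general $d$ has the form $tx+d'$ with $\ell(d')=0$, $|t|\le\tn d/R$ and $\tn{d'}\le3\tn d$. For $\tn d\le R/2$, homogeneity gives $|x\pm d|\le1\pm t+C\tn d^r$. Adding the two inequalities proves the smoothness bound for these $d$. For larger $d$ it follows from the triangle inequality.
\end{proof}

\subsection{Uniform convexity}

Let $D_0$ be the unit ball of $\tn\cdot$. For $\eps>0$ define
\[
D_{k+1}=\operatorname{conv}\bigl\{T^n\tfrac{a+b}2:\ a,b\in D_k,\ \tn{a-b}\ge\eps,\ n\ge0\bigr\}.
\]
These sets decrease. Each is convex and invariant under $T$ and under unimodular scalars.

\begin{lemma}[Finite depth]\label{lem:depth}
For each $\eps>0$ there is $N$ with $D_N=\emptyset$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and an integer $L$, both chosen below, and suppose $D_N\neq\emptyset$ for arbitrarily large $N$. Unfolding the definition gives a finite probability space, $\sigma$-fields $\cF_k\subset\cG_k\subset\cF_{k+1}$, and $\cF_k$-measurable vectors $x_k=(f_k,y_k)\in D_0$, $0\le k\le N$, such that
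\[
x_k=\E[T^{n_k}x_{k+1}\mid\cF_k],\qquad\norm{x_{k+1}-\E[x_{k+1}\mid\cG_k]}\ge\eps/4 .
\]
Here $\cG_k$ reveals a term $(a,b,n_k)$ of the convex combination, and $x_{k+1}$ is then $a$ or $b$ with equal probability.

\emph{Step 1: a stretch where the base coordinate barely moves.} Put $m_k=\sum_{i<k}n_i$. Then $g_k=A^{m_k}f_k$ is a martingale in the unit ball of $E$. For $i\ge k$, Jensen's inequality gives $\E\norm{\frac12(g_i+g_k)}^{s'}\ge\E\norm{g_k}^{s'}$, so \eqref{eq:C2} yields
\[
\E\norm{g_i-g_k}^{s'}\le2^{s'-1}\bigl(\E\norm{g_i}^{s'}-\E\norm{g_k}^{s'}\bigr).
\]
The nondecreasing sequence $\E\norm{g_k}^{s'}$ grows by at most $1/\lfloor N/L\rfloor$ on some stretch $[k,k+L]$. So for $N$ large, Markov's inequality provides an atom of $\cF_k$ on which the event
\[
G=\{\norm{g_i-g_k}\le\eta\text{ for }k\le i\le k+L\}
\]
has conditional probability at least $1-\eta$. We condition on this atom from now on.

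\emph{Step 2: subtracting one orbit.} Choose an outcome in $G$ at which $m_{k+L}$ is largest. Let $\bar m$ and $\bar x$ be the values of $m_{k+L}$ and $x_{k+L}$ there. For $k\le i\le k+L$, set $x_i^\circ=T^{\bar m-m_i}\bar x$ if $m_i\le\bar m$, and $x_i^\circ=0$ otherwise. Then $x_{i+1}^\circ$ is $\cG_i$-measurable, and $T^{n_i}x_{i+1}^\circ=x_i^\circ$ on $G$.

Write $x_i-x_i^\circ=(f_i',w_i)$, a vector of norm at most $2$. Since $A$ is an isometry, $\norm{f_i'}=\norm{A^{m_i}f_i'}\le2\eta$ on $G$. Lemma~\ref{lem:powers} therefore gives
\[
w_i=\E[U^{n_i}\bar w_i\mid\cF_i]+r_i,\qquad\text{where }\bar w_i=\E[w_{i+1}\mid\cG_i]\text{ and }\E\norm{r_i}\le C\eta .
\]
All these vectors are bounded, so $\E\norm{w_i}^2\le\E\norm{\bar w_i}^2+C\eta$, with $C$ absolute.

\emph{Step 3: growth of the Hilbert coordinate.} The $\cH$-coordinate of $x_{i+1}-\E[x_{i+1}\mid\cG_i]$ is $w_{i+1}-\bar w_i$. Its $E$-coordinate has norm $\norm{g_{i+1}-\E[g_{i+1}\mid\cG_i]}$, whose mean is at most $C\eta$. By orthogonality,
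\[
\E\norm{w_{i+1}}^2=\E\norm{\bar w_i}^2+\E\norm{w_{i+1}-\bar w_i}^2\ge\E\norm{w_i}^2+\eps^2/16-C\eta .
\]
Summing gives $4\ge L(\eps^2/16-C\eta)$. This is false if $C\eta\le\eps^2/32$ and $L>128/\eps^2$.
\end{proof}

\begin{lemma}[Convex renorming]\label{lem:convex}
The space $X$ has an equivalent complex norm that is uniformly convex and makes $T$ nonexpansive.
\end{lemma}

\begin{proof}
We follow Lancien's argument \cite{Lancien}. Given $\eps$, let $N$ be least with $D_N=\emptyset$, and for $k<N$ let $\Delta_k$ be the $\tn\cdot$-distance to $D_k$. Each $\Delta_k$ is convex and $1$-Lipschitz, vanishes at $0$, and satisfies $\Delta_k(Tx)\le\Delta_k(x)$.

Let $x,y\in D_0$ with $\tn{x-y}\ge2\eps$. Put $e_k=\frac12(\Delta_k(x)+\Delta_k(y))$ and $\gamma=\eps/(4N)$. We claim that $e_k-\Delta_k(\frac{x+y}2)>\gamma$ for some $k<N$. Suppose not. We have $e_0=0$. If $e_k\le k\gamma$, then nearly closest points of $D_k$ to $x$ and $y$ are at least $\eps$ apart. Their midpoint lies in $D_{k+1}$, so $k+1<N$, $\Delta_{k+1}(\frac{x+y}2)\le e_k$ and $e_{k+1}\le(k+1)\gamma$. By induction every integer is less than $N$, which is absurd.

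Put $\Phi_\eps=N^{-1}\sum_{k<N}\Delta_k$ and $\Phi=\tn\cdot+\sum_{i\ge1}2^{-i}\Phi_{1/i}$. The function $\Phi$ is convex and $2$-Lipschitz, and $\Phi(Tx)\le\Phi(x)$. By the claim, for each $\eps$ there is $\delta>0$ such that $\Phi(x),\Phi(y)\le1$ and $\tn{x-y}\ge2\eps$ imply $\Phi(\frac{x+y}2)\le1-\delta$. Then $\Phi((1+\frac\delta2)\frac{x+y}2)\le1$. So the gauge of $\{\Phi\le1\}$ is the required norm.
\end{proof}

\begin{theorem}[Realization of a ladder]\label{thm:realize}
For every ladder and every $p\in(1,2)$ there are a separable, uniformly convex, $p$-uniformly smooth space $X$, a linear $T\colon X\to X$ with $\norm T\le1$ and $T^n\to0$ weakly, a vector $u$ and a constant $c>0$ such that every nonzero polynomial $Q$ satisfies $Q(T)u\ne0$ and
\begin{equation}\label{eq:realize}
\norm{Q(T)u}\ge c\,\sup_j\norm{Q(\rho_j\,\cdot)-Q(\tau_j\,\cdot)}_{\nu_j}.
\end{equation}
\end{theorem}

\begin{proof}
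Choose $p<r<s<2$. Let $X_0$ and $X_1$ be the space of Section~\ref{sec:operator} with the norms of Lemmas~\ref{lem:smooth} and~\ref{lem:convex}. Use the equivalent norm of $[X_0,X_1]_t$, where $1/p=(1-t)/r+t$. By (F2), it is uniformly convex and $\norm T\le1$. Inequality \eqref{eq:psmooth} holds in $X_0$ with exponent $r$ and some $L\ge1$. It holds trivially in $X_1$ with exponent $1$ and the same $L$. Interpolating the map $(x,d)\mapsto(x+d/L,x-d/L)$ gives \eqref{eq:psmooth} with exponent $p$. The other assertions follow from Lemma~\ref{lem:powers}.
\end{proof}

\section{The separation theorem and its boundary}\label{sec:main}

\subsection{Hilbert spaces versus uniformly smooth spaces}

\begin{theorem}[Separation]\label{thm:main}
Let $h\colon\N\to[1,\infty)$ tend to infinity. There is a schedule $\theta_n=c_n/(n+2)$ with $1/h(n)\le c_n\le1$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
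\item it is acceptable for Hilbert spaces;
\item for every $p\in(1,2)$ there are a separable, uniformly convex, $p$-uniformly smooth Banach space $X$, a linear nonexpansive $T\colon X\to X$ with $\Fix(T)=\{0\}$, and an anchor $x_0$, such that the iterates \eqref{eq:it} satisfy
\[
\inf_{n\ge0}\norm{x_n-Tx_n}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the schedule of Proposition~\ref{prop:schedule}. Part (i) is Proposition~\ref{prop:hilbert}.

For (ii), apply Theorem~\ref{thm:realize} to the odd and the even ladder. Let $X$ be the $\ell_p$-sum of the two spaces, $T$ the direct sum of the operators, and $x_0$ the pair of the two vectors. Then $X$ is uniformly convex and $p$-uniformly smooth. Since $T^n\to0$ weakly, $\Fix(T)=\{0\}$.

We have $x_n-Tx_n=Q_n(T)x_0\ne0$ for every $n$. For large $j$ and $b_j\le n\le b_{j+1}$, combining \eqref{eq:realize}, \eqref{eq:resid} and Proposition~\ref{prop:schedule}(ii) gives
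\[
\norm{x_n-Tx_n}\ge c\bigl(e^{-9}\norm{1-z}_{\nu_j}-4/j\bigr).
\]
By \eqref{eq:ladder}, $\norm{1-z}_{\nu_j}\to\norm{1-z}_\mu$. This limit is positive because a Rajchman measure is not a point mass. The intervals $[b_j,b_{j+1}]$ with $j$ large cover all but finitely many $n$.
\end{proof}

\begin{remark}[Batching does not help]
Suppose $T$ is evaluated through an unbiased oracle of bounded variance, as in \cite{Shehu}. For the linear map in (ii), $\E x_n$ is the noiseless iterate. By Jensen's inequality, $\E\norm{x_n-Tx_n}$ is bounded away from zero for every deterministic choice of batch sizes.
\end{remark}

The same space violates the Blum--Hanson theorem, as the operator of \cite{MT} does, but now for a contraction in a uniformly convex and uniformly smooth norm.

\begin{corollary}[Subsequential averages]
For $X,T,x_0$ as constructed above, $T^n\to0$ weakly, but there are integers $k_1<k_2<\cdots$ for which $\frac1N\sum_{i\le N}T^{k_i}x_0$ does not converge in norm.
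\end{corollary}

\begin{proof}
We have $\norm{P_n(T)x_0}\ge c>0$ for all $n$, and the largest coefficient of $P_n$ tends to zero. Given $L$ and $k$, discard the coefficients of degree at most $k$ and renormalize. For large $n$ we obtain a probability vector with entries at most $1/L$. Such a vector is a convex combination of uniform distributions on $L$-element sets. So some $L$-element set $F\subset(k,\infty)$ has $\norm{\frac1L\sum_{i\in F}T^ix_0}\ge c/2$. Concatenate such sets with $L$ growing rapidly. The resulting averages tend to zero weakly but not in norm.
\end{proof}

\subsection{A necessary condition: sets of extended uniqueness}

Call a closed set $K\subset\T$ a \emph{resonance set} of the schedule if, for some $c>0$ and $n_i\to\infty$,
\[
\dist\bigl(\varphi,\{|P_{n_i}|\ge c\}\bigr)\to0\qquad\text{for every }\varphi\in K,
\]
where the level sets are taken in $\T$. A closed set is a \emph{set of extended uniqueness} if it carries no Rajchman probability measure.

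\begin{theorem}[Necessary condition]\label{thm:unique}
Let $\theta_n\to0$ and $p\in(1,2)$. Suppose that \eqref{eq:it} converges in norm for every anchor and every linear nonexpansive map on a uniformly convex, $p$-uniformly smooth space. Then every resonance set of the schedule is a set of extended uniqueness.
\end{theorem}

\begin{proof}
Suppose a resonance set carries a Rajchman probability measure $\mu$. Push $\mu$ forward by a Borel nearest-point map onto $\{|P_{n_i}|\ge c\}$. The resulting measures $\nu^{(i)}$ converge weakly to $\mu$.

Build a ladder by Remark~\ref{rem:order}. Having chosen $\tau_j$, take $i=i_j$ so large that $\nu_j=\nu^{(i)}$ is allowed, $n_i\ge j$, and $P_{n_i}(\tau_j)\le1/j$; see \eqref{eq:inside}. Then choose $\rho_j>\tau_j$ with $\rho_j^{n_i+1}\ge1-1/j$, and finally $N_j$. By Theorem~\ref{thm:realize} and \eqref{eq:resid}, the residual from the anchor $u$ is bounded below at the times $n_{i_j}$. But $\theta_n\to0$ forces any limit of \eqref{eq:it} to be a fixed point, so the iteration does not converge.
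\end{proof}

In Proposition~\ref{prop:schedule} we have $\nu_j\to\mu$ weakly, so $\supp\mu$ is a resonance set. The condition of Theorem~\ref{thm:unique} is therefore not necessary in Hilbert space.

\subsection{Densities bounded below}

A standard argument shows that bounded $h$ cannot be allowed in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Let $\theta_n=c_n/(n+2)$ with $0<c\le c_n\le1$, and suppose $P_n(e^{i\varphi})\to0$ for all $\varphi\in\T\setminus\{0\}$. Then \eqref{eq:it} converges in norm for every linear nonexpansive map on a reflexive space.
\end{proposition}

\begin{proof}
Complexify and use (F4). The operators $P_n(T)$ are uniformly bounded and converge on every eigenvector with unimodular eigenvalue, hence on the closed span of these vectors. Let $x$ be of the second kind in (F4), and let $\delta\in(0,1)$. The coefficients $\theta_k\pi_{k+1,n}$ with $k\ge\delta n$ are at most $1/(\delta n)$, so their contribution to $P_n(T)x$ tends to zero. The other coefficients sum to $\pi_{\lceil\delta n\rceil,n}\le\delta^c+o(1)$. Since $\delta$ is arbitrary, $P_n(T)x\to0$.
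\end{proof}

\section{Discussion and further questions}\label{sec:disc}

\textbf{(i) The endpoint $p=2$.} Our spaces have any prescribed smoothness exponent below $2$. Both Lemma~\ref{lem:dom} and Lemma~\ref{lem:smooth} use this margin. The argument does not decide whether a separation occurs among $2$-uniformly smooth spaces, the Banach class treated in \cite{Shehu}.

\textbf{(ii) An exact criterion.} By Theorem~\ref{thm:main}, a description of the acceptable schedules for uniformly smooth spaces cannot coincide with the one for Hilbert spaces. Theorem~\ref{thm:unique} identifies one further requirement. We do not know whether that requirement, together with nonresonance, is sufficient.

\textbf{(iii) Weak convergence.} In our example the iterates converge weakly to the fixed point while staying away from it in norm. It would be interesting to know whether a schedule that is acceptable for Hilbert spaces can fail even weakly in a uniformly smooth space.

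\end{document}
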